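\documentclass[review]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for the randomized block subsampling Kaczmarz-Motzkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhang and Li for the randomized block subsampling Kaczmarz-Motzkin method. It consists of two estimates, one from above and one from below, for the residual of the selected block. It needs no spectral information about pseudoinverses, no eigenvalue interlacing, and no assumption that the selected residuals are nonzero. The same two estimates replace the residual ratio in the theorem, which may be infinite, by its minimum with the sample size. Linear convergence with a fixed factor follows at once.
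\end{abstract}

\begin{keyword}
Kaczmarz method; Motzkin method; block projection; linear convergence
\MSC[2010] 65F10, 65F20
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

This note concerns the iterative solution of a consistent system
\begin{align}
Ax=b, \label{eq:system}
\end{align}
with a nonzero matrix $A\in\mathbb{R}^{m\times n}$ of any rank and least-Euclidean-norm solution $x^\star=A^\dagger b$. The Kaczmarz method \cite{kaczmarz} projects the current iterate onto the solution set of one equation at a time. The equation may be drawn at random, as in the randomized Kaczmarz (RK) method \cite{sv}, or chosen to have the largest residual, as in the Motzkin method \cite{motzkin}. The sampling Kaczmarz-Motzkin (SKM) method \cite{dhn,hm} takes the largest residual in a random sample. The randomized block Kaczmarz (RBK) method of Needell and Tropp \cite{nt} enforces several equations at once.

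In 2022, Zhang and Li \cite{zl22} introduced the randomized block subsampling Kaczmarz-Motzkin (RB-SKM) method, which samples $\beta$ equations and enforces the $\delta$ most violated ones. Their main result \cite[Theorem 1]{zl22} states that, for $x^0\in\range(A^T)$, the iterates converge linearly in expectation to $x^\star$ and satisfy
\begin{align}
\E^k\big[\|x^{k+1}-x^\star\|_2^2\big]\le
\left(1-\frac{\delta}{\xi_k}\,\frac{\beta}{m}\,
\frac{\lambda_{\min}^+(A^TA)}{\lambda_{\max}(A_{\I}^TA_{\I})}\right)\|x^k-x^\star\|_2^2. \label{eq:ZL}
\end{align}
Here $\lambda_{\max}(A_\I^TA_\I)$ is maximized over the possible blocks, and $\xi_k$ is the residual ratio defined in \eqref{eq:xi} below.

Their proof, the shortest previous one known to us, has three parts. A one-step inequality is imported from \cite{zl21}, where it is derived, as in \cite[Lemma 2.2]{nt}, from the smallest nonzero singular value of the block pseudoinverse. This inequality is summed over all samples, as in the analysis of SKM by Haddock and Ma \cite{hm}. Finally, \cite[Remark 3]{zl22} uses eigenvalue interlacing to show that the factor is below $1$, assuming that the selected residuals are nonzero. This last part does not keep the factor away from $1$, since $\xi_k$ can be arbitrarily large or infinite when $\delta\ge2$. A fixed rate thus needs a further argument, for example a comparison with SKM as in \cite[Remark 4]{hm}. The general block analyses in \cite{necoara,xy} use sampling laws that do not depend on the iterate, and so do not cover \eqref{eq:ZL}.

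In this note, we obtain \eqref{eq:ZL} and a fixed rate together. First, we apply the block to the step, instead of applying its pseudoinverse to the residual. The spectral argument then reduces to the definition of the matrix norm. Second, the mean of the selected squared residuals is at least their minimum and also at least the mean over the sample. The former gives \eqref{eq:ZL} and the latter gives the fixed rate, so the third part is no longer needed. The overall scheme of orthogonality followed by averaging is still that of \cite{sv,nt,hm}, and each ingredient is standard. In particular, the comparison of the two means appears for $\delta=1$ in \cite{hm} and is the usual estimate for top-$k$ sparsification \cite{scj}. What we contribute is the shorter argument and the sharper statement it gives.

Section \ref{sec:method} recalls the method, proves the theorem and relates it to earlier results. Section \ref{sec:examples} tests the bounds on examples that can be solved exactly, and Section \ref{sec:conclusion} closes the note.

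\section{The RB-SKM method}
\label{sec:method}

We begin with notation. For $\tau\subseteq[m]=\{1,\dots,m\}$, the submatrix $A_\tau$ and the subvector $r_\tau$ consist of the rows and entries indexed by $\tau$. The spectral norm of a matrix $M$ is $\|M\|_2$, so $\|M\|_2^2=\lambda_{\max}(M^TM)$. We write $\mu=\lambda_{\min}^+(A^TA)$ for the least positive eigenvalue of $A^TA$, and $\E^k$ for expectation given the first $k$ iterations.

Two textbook facts will be used. If $Mz=y$ is solvable, then its least-norm solution $M^\dagger y$ lies in $\range(M^T)=\nul(M)^\perp$. Also,
\begin{align}
\|Av\|_2^2\ge\mu\|v\|_2^2\qquad\text{for } v\in\range(A^T), \label{eq:mu}
\end{align}
because such a $v$ is a combination of orthonormal eigenvectors of $A^TA$ with positive eigenvalues.

Algorithm \ref{alg} restates the method of \cite{zl22}. Ties may be broken by any rule.

\begin{algorithm}[ht]
\caption{The RB-SKM method \cite{zl22}}
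\label{alg}
\begin{algorithmic}[1]
\STATE Input: integers $1\le\delta\le\beta\le m$ and a vector $x^0$.
\FOR{$k=0,1,2,\dots$}
\STATE Draw a uniform $\beta$-element subset $\tau_k$ of $[m]$, independently of the past.
\STATE With $r^k=b-Ax^k$, let $\I_k$ consist of $\delta$ indices $i\in\tau_k$ with the largest $|r^k_i|$.
\STATE Set $d^k=A_{\I_k}^\dagger r^k_{\I_k}$ and $x^{k+1}=x^k+d^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $L_k$ be the maximum of $\|A_\I\|_2^2$ over the blocks $\I$ that can be selected at $x^k$, and let $L\ge L_k$ be the maximum over all $\delta$-element subsets of $[m]$. The ratio in \eqref{eq:ZL} is
\begin{align}
\xi_k=\frac{\sum_{\tau_k\in\binom{[m]}{\beta}}\|r^k_{\tau_k}\|_2^2}
{\sum_{\tau_k\in\binom{[m]}{\beta}}\min_{i\in\I_k}(r^k_i)^2}
=\frac{\E^k\big[\|r^k_{\tau_k}\|_2^2\big]}{\E^k\big[\min_{i\in\I_k}(r^k_i)^2\big]}. \label{eq:xi}
\end{align}
If the denominator vanishes, we set $\xi_k=\infty$ and $1/\xi_k=0$.

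\begin{theorem}
\label{thm}
Let $x^0\in\range(A^T)$ and put $\eta_k=\min\{\xi_k,\beta\}$. Whenever $x^k\ne x^\star$, Algorithm \ref{alg} satisfies
\begin{align}
\E^k\big[\|x^{k+1}-x^\star\|_2^2\big]\le
\left(1-\frac{\delta}{\eta_k}\,\frac{\beta}{m}\,\frac{\mu}{L_k}\right)\|x^k-x^\star\|_2^2. \label{eq:step}
\end{align}
In particular, \eqref{eq:ZL} holds, and for every $k\ge0$,
\begin{align}
\E\big[\|x^k-x^\star\|_2^2\big]\le\left(1-\frac{\delta\mu}{mL}\right)^k\|x^0-x^\star\|_2^2. \label{eq:rate}
\end{align}
\end{theorem}

\begin{proof}
The error $e^k=x^\star-x^k$ solves $A_{\I_k}z=r^k_{\I_k}$, and $d^k\in\range(A_{\I_k}^T)$ is the least-norm solution of the same system. Hence $e^{k+1}=e^k-d^k$ lies in $\nul(A_{\I_k})$ and is orthogonal to $d^k$, and by induction all errors lie in $\range(A^T)$. The orthogonality gives
\begin{align}
\|r^k_{\I_k}\|_2^2=\|A_{\I_k}d^k\|_2^2\le L_k\|d^k\|_2^2=L_k\big(\|e^k\|_2^2-\|e^{k+1}\|_2^2\big). \label{eq:upper}
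\end{align}

The mean of $(r_i^k)^2$ over $\I_k$ is at least the minimum over $\I_k$ and, by the greedy choice, at least the mean over $\tau_k$. These two lower bounds have expectations $\E^k[\|r^k_{\tau_k}\|_2^2]/\xi_k$ and $\E^k[\|r^k_{\tau_k}\|_2^2]/\beta$. Since each index belongs to $\tau_k$ with probability $\beta/m$, and $r^k=Ae^k$, we obtain from \eqref{eq:mu} that
\begin{align}
\frac{\eta_k}{\delta}\,\E^k\big[\|r^k_{\I_k}\|_2^2\big]\ge\E^k\big[\|r^k_{\tau_k}\|_2^2\big]
=\frac{\beta}{m}\|Ae^k\|_2^2\ge\frac{\beta}{m}\,\mu\|e^k\|_2^2. \label{eq:lower}
\end{align}
If $e^k\neq0$, substituting \eqref{eq:upper} into \eqref{eq:lower} shows that $\eta_kL_k>0$ and gives \eqref{eq:step}.

Now $\eta_k\le\xi_k$ gives \eqref{eq:ZL}. Using $\eta_k\le\beta$ and $L_k\le L$ instead, and noting that $e^k=0$ implies $e^{k+1}=0$, we get \eqref{eq:rate} by taking full expectations and iterating. \qed
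\end{proof}

\begin{remark}[connection to the original theorem]
The maximum that defines $\lambda_{\max}(A_\I^TA_\I)$ in \cite{zl22} may be read as running over the blocks available at $x^k$, over those available at any step, or over all $\delta$-element subsets. In each case it is at least $L_k$, so \eqref{eq:step} implies \eqref{eq:ZL} under all three readings. Blocks that are rank deficient or zero need no separate treatment. Table \ref{tab} lists what has been removed from the earlier argument. Both proofs use the Pythagorean theorem and \eqref{eq:mu} for $A$. The inclusion probability $\beta/m$ is the usual short form of the count over samples; see, e.g., \cite[Section 3.4]{necoara}.
\end{remark}

\begin{table}[ht]
\centering
\small
\caption{The steps in which the two proofs differ.}
\label{tab}
\begin{tabular}{p{0.17\textwidth}p{0.45\textwidth}p{0.27\textwidth}}
\hline
Step & Proof in \cite{zl22}, including the part from \cite{zl21} & Proof above\\
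\hline
Decrease in one iteration &
Courant--Fischer theorem for $A_{\I_k}^\dagger$, which has a range condition, and the reciprocal relation between the nonzero singular values of $A_{\I_k}^\dagger$ and $A_{\I_k}$ &
Definition of $\|A_{\I_k}\|_2$\\[1ex]
Factor below $1$ &
Separate remark with eigenvalue interlacing and a nonvanishing assumption; the factor still depends on $x^k$ &
Mean of the largest terms is at least the overall mean; the factor is fixed\\
\hline
\end{tabular}
\end{table}

\begin{remark}[connection to SKM, Motzkin and RK]
Let $\delta=1$ and let the rows of $A$ have unit norm. Then $L_k=1$ and $\xi_k\le\beta$, so the factor in \eqref{eq:step} is $1-\beta\mu/(\xi_km)$. This is the SKM bound of \cite{hm}. Its cases $\beta=m$ and $\beta=1$ are the Motzkin bound in \cite{hm} and the RK bound in \cite{sv}.
\end{remark}

\begin{remark}[connection to RBK]
Let $\delta=\beta$. Then $\xi_k\ge\beta$, so $\eta_k=\beta$ and the residual ratio drops out of \eqref{eq:step}. The factor $1-\beta\mu/(mL)$ in \eqref{eq:rate} has the form found in \cite{nt} for a fixed partition into $m/\beta$ blocks, and in \cite{necoara} for averaged updates on uniformly sampled blocks.
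\end{remark}

\section{Exact examples}
\label{sec:examples}

In this section, $A$ is the $m\times m$ identity matrix and $b=0$. Then $x^\star=0$ and $\mu=L_k=L=1$, and an iteration sets the selected coordinates to zero. Every quantity can therefore be computed by hand.

\subsection{The impact of the ratio $\xi_k$}

Let $\delta\ge2$ and $x^0=(1,\varepsilon,\dots,\varepsilon)^T$ with $0<\varepsilon\le1$. The least squared residual in every block is $\varepsilon^2$, so
\[
\xi_0=\frac{\beta}{m}\left(m-1+\varepsilon^{-2}\right).
\]
The factor in \eqref{eq:ZL} thus tends to $1$ as $\varepsilon\to0$, although no residual vanishes. For $\varepsilon=0$, we have $\xi_k=\infty$ until the solution is reached, and \eqref{eq:ZL} says only that the error does not grow. The factor in \eqref{eq:rate} is $1-\delta/m$ for every $\varepsilon$.

\subsection{Cases of equality}

If $x^0=(1,\dots,1)^T$, then $\xi_0=\beta$ and $\|x^1\|_2^2=m-\delta$. Both bounds of Theorem \ref{thm} are therefore attained in the first iteration, for all $\delta\le\beta\le m$.

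If $x^0=(1,0,\dots,0)^T$, the iterate stays fixed until the first index is sampled and then becomes zero. Hence $\E[\|x^k\|_2^2]=(1-\beta/m)^k$. Until the solution is reached, \eqref{eq:step} is an equality both for $\delta=1$, where $\eta_k=\xi_k=1$, and for $\delta=\beta$, where $\eta_k=\beta$. In the latter case, \eqref{eq:rate} is an equality for every $k$.

\section{Concluding remarks}
\label{sec:conclusion}

The convergence theorem of Zhang and Li follows from the two estimates \eqref{eq:upper} and \eqref{eq:lower}, with $\min\{\xi_k,\beta\}$ in place of $\xi_k$. Only the second estimate depends on how the block is chosen, so it is the only one to be replaced for another selection rule. By Section \ref{sec:examples}, the factor $1-\delta\mu/(mL)$ can be attained in a single iteration for any sample size. A bound that shows a strict gain from increasing $\beta$ in every iteration must therefore use more information about the residual or the matrix.

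\end{document}
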